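# Dampening and the Convergence of Fixed Point Iteration in Concave Models with Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fixed point iteration is a cheap way to solve an Euler equation, but it often diverges, and the customary cure, dampening, has lacked a global theory. I provide one for concave dynamic programs with a compact state space of any dimension and convex constraints that keep choices in its interior. If the *forecast of next period's shadow price* is dampened with small, slowly vanishing weights, policies converge uniformly from any bounded initial guess. Under curvature bounds, a small constant weight gives geometric convergence. Near the solution every weight up to $\alpha/(\alpha+\beta L)$ works, where $\alpha$ and $L$ bound the curvature of the return and of the expected value function. No larger bound depending only on $\beta L/\alpha$ is valid. Dampening the *policy function* can instead fail for all small weights, even in a smooth, strictly concave model with two state variables.

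## 1. Introduction

An Euler equation can be iterated in two ways. *Time iteration* solves for today's choice while accounting for its effect on tomorrow's marginal value. This puts the unknown function inside a nonlinear system at every state. *Fixed point iteration* evaluates tomorrow's marginal value under the old guess and treats it as a given number. What remains is a static problem, which in many models has a closed-form solution. The second procedure underlies the parameterised expectations algorithm (den Haan and Marcet, 1990) and several methods for large models (Judd *et al.*, 2011).

Rendahl (2015, Section 2.3.2) presents the choice between the two as one between cost and reliability. He proves that time iteration converges in concave problems with many states and occasionally binding constraints. For fixed point iteration he notes that no guarantee exists and that oscillations and explosions are common. The usual response is to average the new iterate with the old one. This leaves open whether such dampening always works, how much of it is needed, and what should be dampened.

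I answer these questions for concave dynamic programs on a compact state space whose interior contains all feasible choices.

First, dampening the forecast of next period's shadow price works. From any bounded guess, sufficiently small weights that vanish and have an infinite sum give uniform convergence to the optimal policy. The guess need not be monotone, continuous, or the derivative of anything, and no differentiability or constraint qualification is needed.

Second, suppose that the return has curvature at least $\alpha$ in the current choice, and that the expected value function is strongly concave with curvature at most $L$. A small constant weight then gives geometric convergence from any bounded guess. Near the solution, every weight up to

$$\eta^*=\frac{\alpha}{\alpha+\beta L}$$

will do. When the model and its curvature bounds extend to the whole Euclidean space, with finitely many shocks, these weights work from any guess at a bounded distance from the solution. The threshold is the largest valid one that depends only on $\beta L/\alpha$. I also bound the effect of interpolation and numerical error.

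Third, dampening the policy function can fail. In a smooth, strictly concave model with two state variables, it keeps the iterates away from the solution however small the weights are.

The difficulty is that fixed point iteration composes the guess with itself, so its iterates are not the solutions of finite-horizon problems. The positive results rest on a duality gap attached to each forecast. The gap tomorrow bounds the error in the price that tomorrow reports back, and dampening turns that report into a descent step for the gap today.

This paper is closest to Rendahl (2015), whose framework it adopts. His convergence theorem, like those of Coleman (1991) and Deaton and Laroque (1992), concerns time iteration. Carroll (2006) removes the root-finding step from that method in one dimension. Fukasawa (2025) avoids it through gradient steps, with a local convergence result. Stachurski (2008) treats interpolation in value function iteration.

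For parameterised expectations, Marcet and Marshall (1994) show that the algorithm's *fixed points* approximate the solution. Reaching them has been a matter of good initial guesses (Christiano and Fisher, 2000), dampening (Judd, 1998), or artificial bounds (Maliar and Maliar, 2003). Evans and McGough (2018) prove stability of related learning rules in linear-quadratic problems, and the undampened scheme is known in control engineering as the single network adaptive critic (Padhi *et al.*, 2006). I know of no earlier global convergence theorem for the dampened iteration in general nonlinear concave models.

Two ingredients are borrowed. The gap is built from the support prices of optimal growth theory (Weitzman, 1973). At a single state the update is an inexact conditional gradient step (Frank and Wolfe, 1956; Bach, 2015), and a step size of the form $\eta^*$ appears for static problems in Shalev-Shwartz and Zhang (2013). The new step is to show that the inexactness is at most $\beta$ times the gap at other states, which closes the argument over an infinite horizon.

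## 2. Analysis

I first describe the problem and the algorithm, then state the results and discuss them. Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is its supremum over states.

### 2.1. A General Problem

Consider the Bellman equation

$$v(x,z)=\max_{y\in\Gamma(x,z)}\{F(x,y,z)+\beta w(y,z)\},\qquad w(y,z)=\int_Z v(y,z')Q(z,dz'),\tag{1}$$

with endogenous state $x\in X\subset\mathbb R^\ell$, exogenous state $z\in Z$, and $\beta\in(0,1)$.

ASSUMPTION 1. *$X$ is compact and convex, $Z$ is a compact metric space, and $Q$ has the Feller property. The correspondence $\Gamma$ is nonempty, compact-valued and continuous, with a convex graph for each $z$. The return $F$ is continuous with values in $[-\infty,\infty)$, and is finite at some feasible choice in each state. It is concave in $(x,y)$, and strictly concave in $y$ where finite.*

ASSUMPTION 2. *There are a compact convex set $Y$ and a $\rho>0$ such that $\Gamma(x,z)\subset Y$ for all $(x,z)$, and every point within distance $\rho$ of $Y$ belongs to $X$.*

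Allowing the value $-\infty$ accommodates logarithmic utility. Assumption 2 says that the model is defined on a set slightly larger than the one on which it is solved. It does not prevent the constraints from binding.

By the usual arguments (Stokey *et al.*, 1989, Chapter 9), with Berge's theorem applied to the exponential of the objective, (1) has a unique continuous solution $v$. It is concave in $x$, and the optimal policy $g$ is a continuous function. The algorithm operates on states $s=(x,z)\in S=Y\times Z$.

Given a forecast $q\in\mathbb R^\ell$ of next period's shadow price, today's problem is

$$H(x,z,q)=\max_{y\in\Gamma(x,z)}\{F(x,y,z)+\beta q\cdot y\}.\tag{2}$$

Both $H$ and the maximiser $\gamma(x,z,q)$ are continuous, and $H$ is concave in $x$ and convex in $q$. For $x\in Y$, today's shadow price $p(x,z,q)$ is any Borel selection of supergradients:

$$H(x',z,q)\le H(x,z,q)+p(x,z,q)\cdot(x'-x)\quad\text{for all }x'\in X.\tag{3}$$

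Supergradients exist because $x$ is interior to $X$. Suppose that $F$ is differentiable and that the constraints are $m_j(x,y,z)\le0$, with $m_j$ convex and differentiable. Then any Kuhn–Tucker multipliers $\mu_j$ for (2) give the familiar choice $p=F_x-\sum_j\mu_j\nabla_xm_j$.

DEFINITION 1. *Let $q_0:S\to\mathbb R^\ell$ be bounded and Borel. **Dampened fixed point iteration** with weights $\eta_n\in[0,1]$ is the procedure*

$$\begin{aligned}g_n(s)&=\gamma(s,q_n(s)),\\ \hat q_n(s)&=\int_Z p\big(g_n(s),z',q_n(g_n(s),z')\big)Q(z,dz'),\\ q_{n+1}(s)&=(1-\eta_n)q_n(s)+\eta_n\hat q_n(s).\end{aligned}\tag{4}$$

Progress will be measured by the gap

$$D(x,z,q)=H(x,z,q)+\beta\psi(z,q)-v(x,z),\qquad \psi(z,q)=\max_{y\in X}\{w(y,z)-q\cdot y\},\tag{5}$$

and I write $e_n=\sup_{s\in S}D(s,q_n(s))$. The algorithm never computes $D$.

Rates of convergence require bounds on curvature.

ASSUMPTION 3. *There are $\alpha,\sigma,L>0$ such that, as functions of $y$, $F+\frac\alpha2|y|^2$ is concave on $\Gamma(x,z)$, $w+\frac\sigma2|y|^2$ is concave on $X$, and $w+\frac L2|y|^2$ is convex on $X$.*

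The gradient $w_y$ is then $L$-Lipschitz on the interior of $X$, and the true forecast is $q^*(s)=w_y(g(s),z)$. Kinks in the policy and in $w_y$ are allowed. Section 3 verifies the assumption for irreversible investment.

### 2.2. Results

The first result needs no smoothness. It allows the weights to be Borel functions of the state.

PROPOSITION 1. *Let Assumptions 1 and 2 hold. For every $M$ there is an $\bar\eta>0$ with the following property. If $\|q_0\|\le M$ and*

$$0\le\eta_n(s)\le\bar\eta,\qquad\sup_s\eta_n(s)\to0,\qquad\sum_n\inf_s\eta_n(s)=\infty,$$

*then $e_n\to0$ and $\|g_n-g\|\to0$. With a constant weight $\eta>0$, $\limsup_n\|g_n-g\|$ tends to zero with $\eta$.*

*Proof.* In Appendix A. □

PROPOSITION 2. *Let Assumptions 1–3 hold, let the weight $\eta>0$ be constant, and put $\tau=1-\eta(1-\beta)$.*

*(i) There is a $c>0$, depending only on $\alpha,\sigma,L$ and $\beta$, such that $\eta\le\eta^*=\alpha/(\alpha+\beta L)$ and $e_0\le c\rho^2$ imply*

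$$e_{n+1}\le\tau e_n,\qquad\|g_n-g\|\le\sqrt{2e_0/\alpha}\;\tau^{n/2}.\tag{6}$$

*(ii) For every $M$ there are $\bar\eta>0$ and $C$ such that $\eta\le\bar\eta$ and $\|q_0\|\le M$ imply $\|g_n-g\|\le C\tau^{n/2}$.*

*(iii) Replace Assumptions 1 and 2 by the following: $X=Y=\mathbb R^\ell$, $Z$ is finite, $\Gamma$ is nonempty with a closed convex graph, $F$ is finite, continuous and concave, and (1) has a finite solution satisfying Assumption 3. Then (6) holds for every $\eta\le\eta^*$ and every $q_0$, bounded or not, with $\|q_0-q^*\|<\infty$.*

*Proof.* In Appendix A. □

In terms of the curvature ratio $\kappa=\beta L/\alpha$, the threshold is $1/(1+\kappa)$. It cannot be raised.

PROPOSITION 3. *Let $\kappa>0$ and $1/(1+\kappa)<\eta\le1$. There are a discount factor and a model satisfying Assumptions 1–3, with $\beta L/\alpha\le\kappa$, in which (4) with weight $\eta$ fails to converge to $g$ from Borel guesses arbitrarily close to $q^*$ in the supremum norm. The model has two endogenous states, two shock values and a quadratic return.*

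*Proof.* In Appendix A. □

The guesses in this construction are discontinuous. However, the error at any given iteration is also produced by a smooth guess equally close to $q^*$, so (6) fails for smooth guesses too.

Next consider a numerical implementation. Forecasts $\theta_n(x_i,z)$ are stored at finitely many nodes $x_i\in Y$ and extended by

$$q_n(x,z)=\sum_i\lambda_i(x)\theta_n(x_i,z),\qquad\lambda_i\ge0,\quad\sum_i\lambda_i=1,\quad\sum_i\lambda_i(x)|x-x_i|^2\le h^2.$$

Multilinear interpolation is the leading case. The update is $\theta_{n+1}=(1-\eta)\theta_n+\eta\hat\theta_n$. Here $\hat\theta_n(x_i,z)$ is within $\varepsilon$ of the integral in (4), evaluated at the choice $\gamma(x_i,z,\theta_n(x_i,z))$. All functions are Borel, and $g_n(s)=\gamma(s,q_n(s))$ as before. I also allow the case $h=0$, in which every point is a node and $q_n=\theta_n$.

PROPOSITION 4. *Let Assumptions 1–3 hold, and let $v+\frac{L_v}2|x|^2$ be convex in $x$. For every $M$ there is a $\delta>0$ such that $\|\theta_0\|\le M$, $0<\eta\le\delta$ and $h,\varepsilon\le\delta$ imply*

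$$\limsup_n\|g_n-g\|\le\frac{h\sqrt{L_v}+\varepsilon/\sqrt\sigma}{\sqrt\alpha\,(1-\sqrt\beta)}.\tag{7}$$

*The bound holds for every $\eta\in(0,\eta^*]$ if $h$, $\varepsilon$ and the initial gap at the nodes are sufficiently small.*

*Proof.* In Appendix A. □

Finally, consider dampening the policy, which is the version Rendahl (2015) describes. When $\Gamma\equiv Y$ and today's first-order condition is solved for today's choice, it reads

$$g_{n+1}(s)=(1-\eta_n)g_n(s)+\eta_n\gamma\Big(s,\int_ZF_x\big(g_n(s),g_n(g_n(s),z'),z'\big)Q(z,dz')\Big).\tag{8}$$

Without dampening, (4) and (8) are the same algorithm.

PROPOSITION 5. *There are deterministic models satisfying Assumptions 1–3, with $\Gamma\equiv Y$ and a smooth return whose Hessian is negative definite, in which the following hold.*

*(i) With $\ell=2$: for some feasible affine $g_0$ and some $\eta_0>0$, (8) gives $\inf_n\|g_n-g\|>0$ under every sequence of state-independent weights in $(0,\eta_0]$.*

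*(ii) With $\ell=3$: for every constant weight in $(0,1]$, (8) fails to converge to $g$ from some feasible affine guess.*

*Proof.* In Appendix A. □

### 2.3. Discussion

#### 2.3.1. Fixed point iteration vs. time iteration

The gap (5) has a simple meaning. Let today's self sell the end-of-period stock at the price $q$, let tomorrow's self buy at that price, and do not require their quantities to agree. Then $D$ is the amount by which their joint payoff exceeds the true value. It vanishes only if both are content with the optimal stock.

Under Proposition 2(i) the largest gap shrinks by the factor $1-\eta(1-\beta)$. This is the modulus of the Bellman operator dampened with the same weight. At $\eta=\eta^*$, and for $\beta$ near one, the implied number of iterations is about $1+\kappa$ times the number implied by the modulus $\beta$. In exchange, each iteration solves only the static problem (2).

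#### 2.3.2. Dampening prices vs. dampening quantities

The gap is convex in the forecast, so an average of good forecasts is a good forecast. An average of quantities corresponds to a nonlinear mean of prices. With one endogenous state, such a mean still lies between the old and the new price. Averaging any transformation of $q$ whose slope lies between two positive constants therefore amounts to (4) with state-dependent weights comparable to $\eta_n$, and Proposition 1 applies.

With two states the mean can leave the segment joining the two prices. The resulting drift is proportional to the weight, just like the progress towards the solution. Lowering the weight slows both equally, and Proposition 5 shows that the drift can prevail.

## 3. An Example

### 3.1. Model

Take the growth model with irreversible investment studied by Christiano and Fisher (2000) and Rendahl (2015). Utility $u$ has constant relative risk aversion, $f$ is Cobb–Douglas, the depreciation rate is $\delta\in(0,1)$, and $Z\subset(0,\infty)$. Consumption is $c=zf(k)+(1-\delta)k-k'$, the return is $u(c)$, and

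$$\Gamma(k,z)=\{k'\in[\underline k,\overline k]:k'\ge(1-\delta)k,\ c\ge0\}.$$

Suppose that $zf(\underline k)>\delta\underline k$ for all $z$. Assumptions 1 and 2 then hold with $Y=[\underline k,\overline k]$ and $X$ a slightly larger interval.

Suppose also that the artificial bounds $\underline k$ and $\overline k$ are never chosen at the optimum. The Hessian of $F$ is uniformly negative definite, which gives $\alpha$ and $\sigma$. Optimal consumption is positive and continuous, hence bounded away from zero. The investment plan that is optimal from an interior $k$ is therefore feasible from $k\pm\xi$ for small $\xi$, and it changes capital at date $t$ by $\pm(1-\delta)^t\xi$. Summing second-order expansions gives

$$v(k+\xi,z)+v(k-\xi,z)-2v(k,z)\ge-L_v\xi^2$$

for a constant $L_v$. Assumption 3 and the additional hypothesis of Proposition 4 follow.

### 3.2. Solution Method

With the convention $(u')^{-1}(\beta q)=\infty$ for $q\le0$, the static choice is

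$$k'=\min\Big\{\overline k,\ \max\big\{\underline k,\ (1-\delta)k,\ zf(k)+(1-\delta)k-(u')^{-1}(\beta q)\big\}\Big\}.$$

Set $\mu=u'(c)-\beta q$ if $k'=(1-\delta)k$, and $\mu=0$ otherwise. The shadow price is

$$p=(zf'(k)+1-\delta)u'(c)-(1-\delta)\mu.$$

No step of (4) requires an equation solver.

The threshold also has an economic reading. At an unconstrained optimum, $u'(c)=\beta w'(k')$. Where $w$ is twice differentiable, an extra unit of resources raises $k'$ by $|u''|/(|u''|+\beta|w''|)$. The formula for $\eta^*$, evaluated at local curvatures, is thus the marginal propensity to save.

## 4. Concluding Remarks

In the concave problems considered here, fixed point iteration can be made globally convergent by dampening the forecast. Under curvature bounds convergence is geometric, and the largest weight that is always safe near the solution is $1/(1+\kappa)$. Dampening the policy has no comparable guarantee once there are two endogenous states.

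The results do not cover distorted economies. Proposition 4 with $h=0$ applies to polynomial regression only if the fitting error stays uniformly small along the iteration, which I have not shown to be automatic.

## A Proofs

Arguments that are held fixed are sometimes suppressed. Let $\Omega=\max v-\min v$, and for $y\in X$ define

$$\Delta(y,z,q)=\psi(z,q)+q\cdot y-w(y,z)=\max_{y'\in X}\{w(y',z)-w(y,z)-q\cdot(y'-y)\}\ge0.$$

This measures how far $q$ is from being a supergradient of $w$ at $y$.

LEMMA 1. *Let Assumptions 1 and 2 hold.*

*(a) On $X\times Z$, $D(s,q)\ge\beta\Delta(g(s),z,q)\ge0$, and $D(s,q)=0$ implies $\gamma(s,q)=g(s)$. Under Assumption 3, $D(s,q)\ge\frac\alpha2|\gamma(s,q)-g(s)|^2$.*

*(b) Let $q(\cdot)$ be Borel with $D(s,q(s))\le e$ on $S$. For $y\in Y$ put $\hat q=\int p(y,z',q(y,z'))Q(z,dz')$. Then $\Delta(y,z,\hat q)\le e$.*

*(c) For $y\in Y$, $\rho|q|\le\Delta(y,z,q)+\Omega$.*

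*Proof.* (a) Since $v(s)=F(x,g,z)+\beta w(g,z)$ with $g=g(s)$,

$$D(s,q)=\big[H(s,q)-F(x,g,z)-\beta q\cdot g\big]+\beta\Delta(g,z,q).$$

The bracket is the loss from choosing $g$ in (2). It is nonnegative and vanishes only if $g=\gamma$. Under strong concavity it is at least $\frac\alpha2|\gamma-g|^2$.

(b) Write $q=q(y,z')$ and $p=p(y,z',q)$. By (a) and (3), for every $y'\in X$,

$$0\le D(y',z',q)\le D(y,z',q)+p\cdot(y'-y)+v(y,z')-v(y',z').$$

Hence $v(y',z')-v(y,z')-p\cdot(y'-y)\le e$. Taking $y'=y-\rho p/|p|$ when $p\ne0$ shows that $p$ is bounded, and so integrable. Integrate over $z'$ and maximise over $y'$.

(c) For $q\ne0$, take $y'=y-\rho q/|q|$ in the definition of $\Delta$. □

LEMMA 2. *Fix $s\in S$, vectors $q,\hat q$, and $\eta\in[0,1]$. Put $r=\hat q-q$, $q^+=q+\eta r$, $y=\gamma(s,q)$ and $y^+=\gamma(s,q^+)$. Then*

$$D(s,q^+)\le(1-\eta)D(s,q)+\eta\beta\Delta(y,z,\hat q)+R-\beta J,\tag{A.1}$$

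*where*

$$\begin{aligned}R&=H(q^+)-H(q)-\beta\eta r\cdot y\le\beta\eta|r||y^+-y|,\\ J&=(1-\eta)\psi(q)+\eta\psi(\hat q)-\psi(q^+)\ge0.\end{aligned}$$

*Under Assumption 3, $R\le\beta^2\eta^2|r|^2/(2\alpha)$.*

*Proof.* Substituting the definitions of $R$ and $J$ gives

$$D(q^+)=(1-\eta)D(q)+\eta\big[H(q)+\beta r\cdot y+\beta\psi(\hat q)-v(s)\big]+R-\beta J.$$

As $H(q)=F(x,y)+\beta q\cdot y$, the bracket equals

$$F(x,y)+\beta w(y)-v(s)+\beta\Delta(y,\hat q).$$

Since $y$ is feasible, this is at most $\beta\Delta(y,\hat q)$ by (1). That proves (A.1), and $J\ge0$ because $\psi$ is convex. Finally,

$$R=\big[F(x,y^+)+\beta q\cdot y^+-H(q)\big]+\beta\eta r\cdot(y^+-y).$$

This bracket is nonpositive, and at most $-\frac\alpha2|y^+-y|^2$ under Assumption 3. Both bounds on $R$ follow. □

LEMMA 3. *Suppose that $0\le f(x')\le f(x)+a\cdot(x'-x)+\frac L2|x'-x|^2$ on a set containing the closed ball of radius $\rho\le\infty$ around $x$, and that $f(x)\le L\rho^2/2$. Then $|a|\le\sqrt{2Lf(x)}$, and on that set*

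$$\sqrt{f(x')}\le\sqrt{f(x)}+\sqrt{L/2}\,|x'-x|.$$

*Proof.* Moving a distance $t\le\rho$ in the direction $-a$ gives $t|a|\le f(x)+Lt^2/2$. Take $t=\sqrt{2f(x)/L}$, or let $t\downarrow0$ if $f(x)=0$. The second claim follows by completing the square. □

LEMMA 4. *Under Assumptions 1–3 there is a $c>0$, depending only on $\alpha,\sigma,L,\beta$, with the following property. In the setting of Lemma 2, if $\eta\le\eta^*$ and both $D(s,q)$ and $\Delta(y,z,\hat q)$ are at most $c\rho^2$, then*

$$D(s,q^+)\le(1-\eta)D(s,q)+\eta\beta\Delta(y,z,\hat q).\tag{A.2}$$

*Proof.* Let $\bar y$ attain $\psi(q^+)$, and set

$$y_1=\bar y+\eta r/L,\qquad y_2=\bar y-(1-\eta)r/L.$$

Suppose first that both points lie in $X$. Since $(1-\eta)y_1+\eta y_2=\bar y$, Assumption 3 gives

$$(1-\eta)w(y_1)+\eta w(y_2)\ge w(\bar y)-\eta(1-\eta)|r|^2/(2L).$$

Also,

$$(1-\eta)q\cdot y_1+\eta\hat q\cdot y_2=q^+\cdot\bar y-\eta(1-\eta)|r|^2/L.$$

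Using $y_1$ as a candidate in $\psi(q)$ and $y_2$ in $\psi(\hat q)$ therefore yields $J\ge\eta(1-\eta)|r|^2/(2L)$. Hence

$$R-\beta J\le\frac{\beta\eta|r|^2}2\Big(\frac{\beta\eta}\alpha-\frac{1-\eta}L\Big),$$

which is nonpositive for $\eta\le\eta^*$.

It remains to place $y_1$ and $y_2$ in $X$. Put $e=c\rho^2$ with $c\le\beta L/2$, and let $g=g(s)$. Apply Lemma 1(a), and Lemma 3 to $\Delta(\cdot,q)$ at $g$ and to $\Delta(\cdot,\hat q)$ at $y$. This gives

$$|y-g|\le\sqrt{2e/\alpha},\qquad|q-w_y(g)|\le\sqrt{2Le/\beta},\qquad|\hat q-w_y(y)|\le\sqrt{2Le}.$$

So $q$, $\hat q$ and $q^+$ are within $C\sqrt e$ of $w_y(g)$, where $C$ depends only on $\alpha,L,\beta$. By the choice of $\bar y$ and strong concavity,

$$0\le w(\bar y)-w(g)-q^+\cdot(\bar y-g)\le C\sqrt e\,|\bar y-g|-\tfrac\sigma2|\bar y-g|^2.$$

Thus $y_1$ and $y_2$ are within $2C\sqrt e\,(1/\sigma+1/L)$ of $g\in Y$. For small $c$ this distance is at most $\rho$. □

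### A.1 Proof of Proposition 1

*Proof.* Let $E>0$ bound $D$ on $S\times\{|q|\le M\}$. Suppose that $e_n\le E$. By Lemma 1, both $q_n$ and $\hat q_n$ are bounded by $M'=(E/\beta+\Omega)/\rho$.

The function $\gamma$ is uniformly continuous on $S\times\{|q|\le M'\}$. Hence $R\le\eta\,\omega(\eta)$ in Lemma 2, for a nondecreasing function $\omega$ that does not depend on $n$ and tends to zero with $\eta$. Lemmas 1(b) and 2 give, with $\eta=\eta_n(s)$,

$$D(s,q_{n+1}(s))\le(1-\eta(1-\beta))e_n+\eta\,\omega(\eta).\tag{A.3}$$

Choose $\bar\eta\in(0,1]$ with $\omega(\bar\eta)\le(1-\beta)E$. By induction, $e_n\le E$ and (A.3) hold for all $n$.

Fix $d>0$. Whenever $\omega(\sup_s\eta_n(s))\le(1-\beta)d$, (A.3) implies

$$\max\{e_{n+1}-d,0\}\le\big(1-(1-\beta)\inf_s\eta_n(s)\big)\max\{e_n-d,0\}.$$

Under the stated conditions, $\limsup e_n\le d$ for every $d>0$, so $e_n\to0$. With a constant weight, $\limsup e_n\le\omega(\eta)/(1-\beta)$.

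Finally, fix $\epsilon>0$. On the compact set of $(s,q)$ with $|q|\le M'$ and $|\gamma(s,q)-g(s)|\ge\epsilon$, the function $D$ is continuous and, by Lemma 1(a), positive. It is thus bounded away from zero there. Both claims about policies follow. □

### A.2 Proof of Proposition 2

*Proof.* (i) If $e_n\le c\rho^2$, Lemmas 1(b) and 4 give $e_{n+1}\le(1-\eta)e_n+\eta\beta e_n=\tau e_n$. Induction and Lemma 1(a) yield (6).

(ii) Reduce $\bar\eta$ in the preceding proof so that $\omega(\bar\eta)\le(1-\beta)c\rho^2/2$. Then (A.3) gives $e_n\le\tau^nE+c\rho^2/2$. Part (i) applies from the first $n$ at which $\tau^nE\le c\rho^2/2$. Since $\tau\ge\beta$, it follows that $e_n\le(2E/\beta)\tau^n$ for all $n$. Apply Lemma 1(a).

(iii) Strong concavity makes $H$ and $\psi$ finite, with the maxima attained. The function $H$ is concave in $x$ on $\mathbb R^\ell$, so it has supergradients, and all integrals are finite sums. Lemmas 1(a), 1(b) and 2 hold with the same proofs. Inequality (A.2) holds without a bound on the gaps, because $y_1,y_2\in X$ automatically.

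The function $D(s,\cdot)$ attains its minimum of zero at $q^*(s)$, and its gradient is Lipschitz with constant $\beta^2/\alpha+\beta/\sigma$. Hence $e_0<\infty$, and the proof of (i) applies. □

### A.3 Proof of Proposition 3

Here and in A.5 the return is built around a prescribed value function and policy, following an idea of Boldrin and Montrucchio (1986).

*Proof. Step 1: parameters.* Choose $a\le1+\kappa$ with $1<\eta a<2$. Let $f_1=(1,0)$ and $f_2=(\cos\phi,\sin\phi)$, and define

$$K=\operatorname{diag}(\epsilon,a-1),\qquad A=I+K,\qquad B=I-\eta A,$$

$$\bar\xi=A^{-1}f_1,\qquad\xi^\dagger=B\bar\xi+\eta f_2,\qquad V=\xi^\dagger\cdot A\xi^\dagger.$$

Note that $B\bar\xi+\eta f_1=\bar\xi$. At $\epsilon=0$,

$$V=(1-\eta+\eta\cos\phi)^2+a\eta^2\sin^2\phi=1+\eta(\eta a-1)\phi^2+O(\phi^4).$$

Fix a small $\phi>0$, and then a small $\epsilon\in(0,a-1)$, so that $V>1+\epsilon$ and $\eta(1+\epsilon)\ne1$. Both eigenvalues of $B$ have modulus in $(0,1)$. Choose $\beta<1$ with $\nu=(1+\epsilon)/(\beta V)<1$, and set $b=\xi^\dagger/(\beta V)$.

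*Step 2: the model.* The vectors $c_1=(f_1+f_2)/2$ and $c_2=(f_1-f_2)/2$ are orthogonal, and the numbers $\pi_z=|c_z|^2$ sum to one. Let $z\in\{1,2\}$ be i.i.d. with these probabilities. Write $x=t_1(x)c_1+t_2(x)c_2$, so that $\sum_z\pi_zt_z(x)^2=|x|^2$.

Take $\Gamma\equiv Y=\{|t_1|\le1,|t_2|\le1\}$ and $X=Y/\nu$. With $t=t_z(x)$, let

$$F(x,y,z)=-\tfrac12t^2+\tfrac\beta2|y|^2-\tfrac\beta2(y-bt)\cdot(I+K^{-1})(y-bt).$$

Its Hessian in $y$ is $-\beta K^{-1}$, and its unconstrained maximum over $y$ is $-\frac12(1-\beta b\cdot Ab)t^2$. Since $\beta b\cdot Ab=1/(\beta V)<1$, $F$ is concave.

The coordinates of $\xi^\dagger$ are $t_1=1/(1+\epsilon)$ and $t_2=1/(1+\epsilon)-2\eta$. Hence $|t_z(b)|\le\nu$, and $bt_z(x)\in Y$ for all $x\in X$. Substitution in (1) now gives

$$v=-\tfrac12t^2,\qquad w=-\tfrac12|y|^2,\qquad g=bt,\qquad q^*=-bt.$$

Assumptions 1–3 hold with $L=\sigma=1$ and $\alpha=\beta/(a-1)$, so $\beta L/\alpha\le\kappa$.

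Put $\xi=q-q^*(s)$ and $o(\xi)=\beta b\cdot A\xi$, so that $o(\xi^\dagger)=1$. For $s\in S$ and $\xi$ small, uniformly in $s$, the solution of (2) is interior, and

$$\gamma=g(s)+K\xi,\qquad p=\big(o(\xi)-t\big)c_z/\pi_z.$$

While the errors involved are small, (4) therefore reads

$$\xi_{n+1}(s)=B\xi_n(s)+\eta\sum_{z'}c_{z'}\,o\big(\xi_n(y_n,z')\big),\qquad y_n=g(s)+K\xi_n(s).\tag{A.4}$$

*Step 3: the initial guess.* Fix a small $\delta>0$. A *target* for a state $s$ is a pair $(N,d)$ with $N\ge0$ and $d=\pm\delta$. It asks that $o(\xi_N(s))=d$. Given a target, define a planned path by

$$U_{n+1}=BU_n+\eta\iota_n,$$

where $\iota_n=df_2$ if $n=N-1$, and $\iota_n=df_1$ otherwise. Start it at $U_0=d\bar\xi+\lambda\zeta$ if $N\ge1$, and at $U_0=d\xi^\dagger+\lambda\zeta$ if $N=0$. Here $\zeta$ is a unit vector with $o(B^N\zeta)=0$, and $\lambda\in(0,\delta)$ is free.

Then $U_N=d\xi^\dagger+\lambda B^N\zeta$, so the path meets the target. Also $U_n\to d\bar\xi$, and $\sup_n|U_n|\le C\delta$ with $C$ independent of the state and target.

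The points $y_n=g(s)+KU_n$ are affine in $\lambda$. Their slopes $KB^n\zeta$ are nonzero and pairwise distinct. For all but countably many $\lambda$, these points are thus distinct and avoid any given countable set. For each $n$ and $z'$, assign to the state $(y_n,z')$ the target $(n,t_{z'}(\iota_n))$. This is admissible because $f_1=c_1+c_2$ and $f_2=c_1-c_2$.

Start with any state $s_0\in S$ and the target $(0,\delta)$. Carry out the construction generation by generation, one state at a time, always avoiding the countably many points already used. No state receives two targets. Set $\xi_0=U_0$ at each state with a target, and $\xi_0=0$ elsewhere. This guess is Borel, and $\|\xi_0\|\le C\delta$.

By induction on $n$, $\xi_n=U_n$ at every state with a target. Indeed, if this holds at $n$, the states $(y_n,z')$ meet their targets, and the sum in (A.4) equals $\iota_n$. Consequently $g_n(s_0)-g(s_0)\to\delta K\bar\xi\ne0$. □

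Each $g_n(s_0)$ depends on $\xi_0$ at only finitely many states. Interpolating those values with disjoint smooth bumps proves the remark after Proposition 3.

### A.4 Proof of Proposition 4

*Proof.* Define

$$d_n=\sup_{i,z}D(x_i,z,\theta_n(x_i,z)),\qquad\bar e=\rho^2\min\{c,L_v/2\},\qquad b=h\sqrt{L_v/2}+\varepsilon/\sqrt{2\sigma}.$$

Suppose first that $\eta\le\eta^*$, $d_n\le\bar e/4$ and $b\le(1-\sqrt\beta)\sqrt{\bar e}/2$.

By (3) and the hypothesis on $v$, Lemma 3 applies to $D(\cdot,z,q)$ at each node, with constant $L_v$. As $D$ is convex in $q$,

$$e_n\le\sup_x\sum_i\lambda_i(x)\big(\sqrt{d_n}+\sqrt{L_v/2}\,|x-x_i|\big)^2\le\big(\sqrt{d_n}+h\sqrt{L_v/2}\big)^2.$$

The function $\Delta(y,z,\cdot)$ is nonnegative on $\mathbb R^\ell$, and its gradient is $1/\sigma$-Lipschitz because $w$ is strongly concave. Lemmas 1(b) and 3 then give $\Delta(y,z,\hat\theta_n)\le(\sqrt{d_n}+b)^2\le\bar e$ at each nodal choice $y$. By Lemma 4,

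$$\begin{aligned}d_{n+1}&\le(1-\eta)d_n+\eta\beta(\sqrt{d_n}+b)^2\\&\le\big(1-\eta(1-\sqrt\beta)\big)d_n+\eta(1-\sqrt\beta)d^*,\end{aligned}$$

where $d^*=\beta b^2/(1-\sqrt\beta)^2\le\bar e/4$. The second line uses $(\sqrt d+b)^2\le d/\sqrt\beta+b^2/(1-\sqrt\beta)$.

The bound $d_n\le\bar e/4$ thus persists, and $\limsup d_n\le d^*$. Hence $\limsup\sqrt{e_n}\le b/(1-\sqrt\beta)$, and Lemma 1(a) gives (7). This proves the last claim.

For a general initial guess, take $E$ as in A.1. While $d_n\le E$, the nodal forecasts are bounded by $M'$. Convexity and uniform continuity of $D$, with Chebyshev's inequality for the weights $\lambda_i$, give $e_n\le d_n+\omega_1(h)$, where $\omega_1(h)\to0$ with $h$. Also, $\Delta$ is Lipschitz in $q$ with constant $\operatorname{diam}X$. For $h,\varepsilon\le1$ the values $\hat\theta_n$ are uniformly bounded, so the argument for (A.3) gives, after enlarging $\omega$,

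$$d_{n+1}\le\tau d_n+\eta\big[\omega(\eta)+\omega_1(h)+\varepsilon\operatorname{diam}X\big].$$

For small $\delta$ the bracket is at most $(1-\beta)\min\{E,\bar e/8\}$. Then $d_n\le E$ for all $n$, eventually $d_n\le\bar e/4$, and the first part applies. □

### A.5 Proof of Proposition 5

*Proof.* (i) *Step 1: the model.* Let $\chi:\mathbb R\to\mathbb R$ be smooth, with $\chi(0)=0$ and $\chi'$ between two positive constants. Require $\chi'(t)=\exp(2t^2-t^4/4)$ on $[-4,4]$, so that $\chi''/\chi'=4t-t^3$ there. Apply $\chi$ to vectors coordinate by coordinate, and put

$$U(i)=\sum_{j=1}^2\int_0^{i_j}\chi^{-1}(t)\,dt.$$

For a small angle $\vartheta>0$, let $\beta=1-\vartheta^3$, and let $N$ be $\beta$ times the rotation by $-\vartheta$. Define

$$F(x,y)=-U(y-Nx)-\tfrac\delta2\big(|x|^2-\beta|y|^2\big),\qquad0<\delta\le\vartheta^3.$$

In the variables $x$ and $i=y-Nx$, the Hessian has diagonal blocks $-\delta(1-\beta^3)I$ and $-\nabla^2U+\beta\delta I$, and off-diagonal blocks of order $\delta$. It is negative definite when $\delta$ is small enough, given $\vartheta$.

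Let $Y$ be a disc centred at zero with radius greater than $\vartheta^{-3}\max_{|m|\le5}|\chi(m)|$, and let $X=Y/\beta$. Substitution in (1) gives $v(x)=-\frac\delta2|x|^2$ and $g(x)=Nx$. Assumptions 1–3 hold.

*Step 2: reduction to the plane.* Consider a guess $g_n(x)=Nx+\chi(m)$ with $|m|\le4$. The first-order condition shows that the undampened update is $Nx+\chi(\hat m)$, where

$$\hat m=\beta N^\top m+\beta\delta\big(\chi(\hat m)-\chi(m)\big).$$

This does not depend on $x$, and the choice is interior to $Y$. So (8) keeps the guess in the same family, with $\chi(m^+)=(1-\eta)\chi(m)+\eta\chi(\hat m)$.

All constants in the following expansions depend only on $\chi$. We have

$$d=\hat m-m=\vartheta(-m_2,m_1)-\tfrac12\vartheta^2m+O(\vartheta^3).$$

Taylor's formula for $\chi$ and $\chi^{-1}$ gives

$$m_j^+=m_j+\eta d_j+\tfrac12\eta(1-\eta)(4m_j-m_j^3)d_j^2+O(\eta\vartheta^3).$$

Writing $m$ in polar coordinates $(r,\varphi)$, it follows that

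$$|m^+|^2-r^2=\eta(1-\eta)\vartheta^2\big[-r^2+(8-r^2)m_1^2m_2^2\big]+O(\eta\vartheta^3).\tag{A.5}$$

*Step 3: an invariant ring.* Define

$$P(r)=-r^2+r^4-\tfrac18r^6,\qquad\Xi(m)=\tfrac1{32}(8-r^2)r^4\sin4\varphi.$$

Since $m_1^2m_2^2=r^4(1-\cos4\varphi)/8$, the bracket in (A.5) equals $P(r)-\partial_\varphi\Xi$. The function $\Xi$ is a polynomial in $m$, and

$$\Xi(m^+)-\Xi(m)=\eta\vartheta\,\partial_\varphi\Xi+O(\eta\vartheta^2).$$

Hence $W(m)=r^2+\vartheta\,\Xi(m)$ satisfies

$$W(m^+)-W(m)=\eta\vartheta^2\big[P(r)+O(\eta+\vartheta)\big].$$

Now $P(2)=4>0$ and $P(3)=-153/8<0$. Choose $\eta_0$ and $\vartheta$ small. For every $\eta\le\eta_0$, $W$ then rises when it lies in a fixed neighbourhood of $4$, falls when it lies in a fixed neighbourhood of $9$, and moves too little to jump across either. The set $\{|m|\le4,\ 4\le W\le9\}$ lies within $1.9\le r\le3.1$, so $|m^+|\le4$ as well, and the set is invariant.

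It contains $m_0=(5/2,0)$. From this guess, $|g_n(x)-g(x)|=|\chi(m_n)|$ stays bounded away from zero.

(ii) Add a third, independent coordinate with return $-\frac12(\kappa x^2/\beta+y^2)$, where $\kappa=2/\eta_0$, $x\in[-2,2]$ and $y\in[-1,1]$. Its optimal policy is zero. For a constant guess $y$, the undampened update is the projection of $-\kappa y$ on $[-1,1]$. If $\eta>\eta_0$, the guess $y=\eta/(2-\eta)$ has $\kappa y>1$, and (8) alternates between $y$ and $-y$ forever. If $\eta\le\eta_0$, the first two coordinates fail to converge to the solution by (i). □
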